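# The Exact Regret of Cost-Space Exploration for Contextual Linear Optimization with Partial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic predict-then-optimize policy samples a cost vector, solves one linear optimization problem, and implements the solution. We determine how well such sampling explores under bandit feedback when costs are estimated by an online nuisance model with cumulative squared error $\mathcal E$. In dimension $d\ge2$, adding multivariate Cauchy noise to the nuisance prediction gives regret
$$\mathcal O\big(T^{2d/(3d+1)}\,\mathcal E^{(d+1)/(3d+1)}\big).$$
No rule for sampling from the prediction does better. The exponent of $T$ is $4/7$ in the plane, $3/5$ in three dimensions, and tends to $2/3$. The lower bound on this exponent persists for plain least squares. If feasible sets vary with the context, the rate is minimax among all learners that use the nuisance prediction and one solve per round. On a fixed feasible set, neither tailoring the noise nor learning the sampler brings the exponent below $2/3-\mathcal O(1/d)$. In contrast, one solve per round gives $\sqrt T$ regret for top-$k$ selection, shortest paths, and every combinatorial problem with semi-bandit feedback.

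## 1 Introduction

Routing, pricing, and scheduling systems often consist of a cost predictor followed by an optimization solver. When only the cost of the implemented decision is observed, such a system must try decisions that its predictor considers inferior. The least intrusive way to arrange this is to randomize the vector passed to the solver. Every decision stays feasible, and no additional solves are needed.

Benslimane et al. (2026) build an on-policy framework for contextual linear optimization on this idea. Their policies sample in cost space, and a least-squares nuisance model estimates the mean cost vector. They prove stationarity under a uniform strong-convexity condition, which assumes that every policy explores enough, and they measure regret empirically. This leaves a basic question: *how much exploration does cost-space sampling actually deliver, and which distribution delivers the most?*

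One might expect either the $\sqrt T$ regret of an optimal design or the $T^{2/3}$ regret of $\epsilon$-greedy. The answer lies strictly between the two in every dimension $d\ge2$. It is attained by Gaussian noise whose scale is redrawn each round from a heavy-tailed law.

**Contributions.** *First*, we prove that Cauchy noise attains regret of order $T^{2d/(3d+1)}\mathcal E^{(d+1)/(3d+1)}$ on every compact feasible set, after a linear change of coordinates. The constant is polynomial in $d$, and no coverage condition is imposed along the run. *Second*, we prove lower bounds that match in $T$ and $\mathcal E$ with no logarithmic gap. We also bound what can be gained by knowing the feasible set or by learning the sampler. *Third*, we give one-solve policies with $\sqrt{T\mathcal E}$ regret for standard combinatorial problems.

### 1.1 Literature review

**Decision-focused and predict-then-optimize learning.** Elmachtoub and Grigas (2022) train predictors through the downstream decision. Berthet et al. (2020) perturb the solver's input to obtain gradients. Hu et al. (2024) treat logged bandit data, and Benslimane et al. (2026) the on-policy case. We study the exploration that the perturbed solver produces.

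**Contextual bandits through regression.** Inverse gap weighting turns online regression into $\sqrt{T\mathcal E}$ regret (Abe and Long, 1999; Foster and Rakhlin, 2020). For linearly structured decisions, Zhu et al. (2022) give two algorithms. SpannerIGW has regret $\mathcal O(d\sqrt{T\mathcal E})$ and makes $\tilde{\mathcal O}(d^3)$ solves per round. SpannerGreedy makes one solve per round after preprocessing and has regret of order $T^{2/3}\mathcal E^{1/3}$. This is the best earlier one-solve rate we know for general feasible sets and regression models. Qin and Zhang (2026) treat semi-bandit feedback through a log-barrier program. Our comparison of one-round regret with squared error, in both the upper and lower bounds, follows the decision-estimation approach of Foster et al. (2021).

**Perturbation methods for linear bandits.** Perturbing a linear objective is the basis of follow-the-perturbed-leader (Kalai and Vempala, 2005). For adversarial linear bandits, Lévy et al. (2026) obtain $\tilde{\mathcal O}(\sqrt T)$ regret on the ball and the cube with heavy-tailed noise. The closest work is Wei (2026). It shows that no fixed regular noise density satisfies the Hessian–covariance inequality of the usual analysis on a certain planar set, and obtains $\tilde{\mathcal O}(\sqrt T)$ regret by adapting the noise to past estimates. That obstruction concerns a proof technique. Our results, in the regression setting, bound the regret itself and identify its exponent. Thompson sampling variants (Agrawal and Goyal, 2013; Zhang, 2022) escape our lower bounds because they use a distribution over the model class.

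## 2 Cost-space exploration with partial feedback

Let $\mathcal W\subset\mathbb R^d$ be compact, with $d\ge2$, and let $w^\star(c)\in\arg\min_{w\in\mathcal W}c^\top w$ be a measurable solver. Write
$$\operatorname{gap}_c(w)=c^\top\big(w-w^\star(c)\big).$$
In round $t$ the learner sees a context $x_t$ and a nuisance prediction $m_t\in\mathbb R^d$ of the mean cost $f^\star(x_t)$. It samples $\hat c_t$, implements $w_t=w^\star(\hat c_t)$, and observes a cost $y_t$ with conditional mean $f^\star(x_t)^\top w_t$. Its regret is
$$\operatorname{Regret}_T=\sum_{t=1}^T\operatorname{gap}_{f^\star(x_t)}(w_t).$$

**Assumption 1 (Normalization).** The diameter of $\mathcal W$ is at most $1$, and $\operatorname{Cov}(w^\star(g))\succeq\lambda I$ for $g\sim\mathcal N(0,I_d)$ and some $\lambda>0$.

**Assumption 2 (Nuisance error).** The prediction $m_t$ is determined by $x_t$ and the past, $\|m_t\|\le1$, and
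$$\mathbb E\sum_{t=1}^T\big((f^\star(x_t)-m_t)^\top w_t\big)^2\le\mathcal E .$$

This sum is the cumulative excess nuisance risk of Benslimane et al. (2026). For a finite realizable class $\mathcal F$ and bounded costs, exponential weights gives $\mathcal E=\mathcal O(\log|\mathcal F|)$ (see Foster and Rakhlin, 2020). Since $y_t$ is recoverable in every feedback model of Benslimane et al., our upper bound applies to all of them.

**Remark 2.1 (Assumption 1 is a choice of coordinates).** Work in the affine hull of $\mathcal W$. Choose a volume-preserving linear image that minimizes $\omega=\mathbb E\max_w g^\top w$. The optimality condition for this minimal mean width position is $\mathbb E[g\,w^\star(g)^\top]=-(\omega/d)I$ (Giannopoulos and Milman, 2000). Cauchy–Schwarz then gives $\operatorname{Cov}(w^\star(g))\succeq(\omega/d)^2I$. After scaling to diameter $1$ we have $\omega\ge1/\sqrt{2\pi}$, so $\lambda=1/(2\pi d^2)$ is always available. If predicted costs vary by at most $1$ over $\mathcal W$, then $\|m_t\|\le\lambda^{-1/2}$. Normalizing the predictions therefore costs only a polynomial factor in $d$.

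### 2.1 Cauchy cost sampling

**Algorithm 1: Cauchy cost sampling**

*Input:* a scale $\eta\in(0,1]$ and a nuisance learner. For $t=1,\dots,T$:

1. Observe $x_t$ and the nuisance prediction $m_t$.
2. Draw independent $g_t\sim\mathcal N(0,I_d)$ and $g_t'\sim\mathcal N(0,1)$, and set $\xi_t=\eta\,g_t/|g_t'|$.
3. Implement $w_t=w^\star(m_t+\xi_t)$.
4. Pass $(x_t,w_t,y_t)$ to the nuisance learner.

**Remark 2.2 (A fixed Gaussian scale fails).** Consider noise $\sigma g_t$ on the cube $\{0,1\}^d$, and put $\sigma_0=(2\log 2T)^{-1/2}$. If $\sigma\ge\sigma_0$, the exact prediction $m_t=f^\star=\sigma_0e_1$ already gives regret $\Omega(T\sigma_0)$. If $\sigma<\sigma_0$, let $f^\star=-e_1$ and predict $e_1$ until the first nonzero residual. With probability at least $1/2$ that residual never occurs. Thus every fixed $\sigma$ has worst-case regret $\Omega(T/\sqrt{\log T})$, even for constant $\mathcal E$.

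The analysis of Algorithm 1 rests on a one-round inequality.

**Proposition 2.1 (Regret versus squared error).** *Let Assumption 1 hold, let $\|m\|\le1$, and let $w=w^\star(m+\xi)$ with $\xi$ as in Algorithm 1. For every $u\in\mathbb R^d$,*
$$\mathbb E\operatorname{gap}_{m+u}(w)\le(\sqrt d+1)\,\eta+\left(\frac{1296\,d\,\operatorname{Var}(u^\top w)}{\lambda\eta}\right)^{\frac{d+1}{2d}}.$$

The exponent comes from two ways of detecting a prediction error of norm $s$ that causes regret $G$. A perturbation of order one has probability about $\eta$ and produces squared residual about $s^2$. A perturbation of order $s$ inside a thin wedge has probability about $(\eta/s)(G/s)^{d-2}$ and produces squared residual about $G^2$. The hardest error balances the two, at $s=G^{d/(d+1)}$.

### 2.2 Regret results

**Theorem 2.2 (Upper bound).** *Let Assumptions 1–2 hold and let $\varepsilon:=1296\,d\,\mathcal E/(\lambda T)\le1$. With $\eta=\varepsilon^{(d+1)/(3d+1)}$, Algorithm 1 satisfies*
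$$\mathbb E\operatorname{Regret}_T\le(\sqrt d+2)\left(\frac{1296\,d\,\mathcal E}{\lambda}\right)^{\frac{d+1}{3d+1}}T^{\frac{2d}{3d+1}}.$$
*The contexts may be adversarial. The feasible set may depend on the context, provided each set satisfies Assumption 1.*

The lower bounds concern two classes of learners, both of which may know $d$, $T$, and $\mathcal E$.

- A **plug-in sampler** draws $\hat c_t$ from an arbitrary kernel $p_t(\cdot\mid m_t)$ that does not depend on $\mathcal W$. Examples are Algorithm 1, any schedule of additive noise, and the greedy, $\epsilon$-greedy, and Gaussian sampling rules used as baselines by Benslimane et al. (2026).
- A **one-solve learner** chooses $\hat c_t$ by any randomized rule from $x_t$, $m_t$, and all past observations. It has no other access to the feasible set or the model class. This includes any generative policy trained with the score function and non-surrogate plug-in gradients of Benslimane et al., as long as it makes no extra solves.

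Below, $c_d$, $C_d$, and $\lambda_d$ denote positive constants depending only on $d$. Every lower-bound instance has i.i.d. contexts, satisfies Assumption 1 with $\lambda=\lambda_d$, and has $\|m_t\|,\|f^\star(x)\|\le1$.

**Theorem 2.3 (Matching lower bounds).** *Let $\mathcal E\ge1$ and $T\ge2^{3d+1}\mathcal E$.*

*(i) For every plug-in sampler there is an instance with one context, at most $4d$ decisions, and a nuisance learner satisfying Assumption 2, on which*
$$\mathbb E\operatorname{Regret}_T\ge c_d\,\mathcal E^{\frac{d+1}{3d+1}}\,T^{\frac{2d}{3d+1}}.\tag{1}$$

*(ii) For every plug-in sampler there is an instance with Gaussian observation noise on which the nuisance learner is plain least squares over a segment containing $f^\star$, and $\mathbb E\operatorname{Regret}_T\ge c_dT^{2d/(3d+1)}$.*

*(iii) If feasible sets may depend on the context, then for every one-solve learner there is an instance satisfying Assumption 2 on which (1) holds.*

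When $\mathcal W$ is fixed, one could design the noise for it or learn the sampler over time. Neither restores the $\sqrt T$ rate in general.

**Theorem 2.4 (Tailored and learned samplers).** *Let $\mathcal E=1$ and $T\ge C_d$, and take worst cases over instances satisfying Assumption 2.*

*(i) On a fixed rescaling of the curve $\{(|b|^3,b):|b|\le1\}$, every i.i.d. additive noise law has worst-case regret $\Omega(T^{4/7}(\log T)^{-3/7})$.*

*(ii) Let $d\ge16$. There is a finite $\mathcal W\subset\mathbb R^d$ on which every rule $\hat c_t=m_t+\xi_t$ has worst-case regret at least $c_dT^{2/3-3/d}$. Here the law of $\xi_t$ may depend on $\mathcal W$ and the past, but not on $x_t$. Every one-solve learner obeys the same lower bound on some fixed finite $\mathcal W\subset\mathbb R^d$.*

**Scope of the analysis.** The lower bounds concern these classes of learners. They do not cover methods that make several solves per round, such as SpannerIGW or most surrogate losses. Except in Theorem 2.3(ii), they take the worst case over nuisance learners, so they limit what can be guaranteed from a bound on the nuisance error. Except in Theorem 2.4(i), the hard feasible sets depend on $T$. For tailored noise in high dimension, the exponent is determined only as $2/3-\Theta(1/d)$.

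## 3 Benchmark problems

The hard instances contain a decision that sticks out only slightly from a large face. Common combinatorial problems are more benign, and we treat them analytically.

Let $\mathcal W\subseteq\{0,1\}^d$ have at most $k$ ones per decision, and let the solver break ties lexicographically. Replace the noise of Algorithm 1 by $\zeta e_i$, where $i$ is a uniformly random coordinate and $\zeta$ is scalar Cauchy with scale $\eta$. Assumption 1 and the bound on $\|m_t\|$ are not needed. Under semi-bandit feedback, $\mathcal E$ denotes a bound on $\mathbb E\sum_t\|\operatorname{diag}(w_t)(f^\star(x_t)-m_t)\|^2$.

**Theorem 3.1 (Square-root regret with one solve).** *With $\eta=\kappa\sqrt{d\mathcal E/T}$, we have $\mathbb E\operatorname{Regret}_T\le6\kappa\sqrt{dT\mathcal E}$ in each of the following cases.*

| Feasible set | Feedback | $\kappa$ |
|---|---|---|
| Top-$k$ selection | Bandit | $4k$ |
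| Source–sink paths in a directed acyclic graph | Bandit | $2k$ |
| Any $\mathcal W$, including pricing and scheduling | Semi-bandit | $\sqrt k$ |

On square grids $k=\mathcal O(\sqrt d)$, so one solve per round matches the order of regret of SpannerIGW. In the semi-bandit case, the bound exceeds that of Qin and Zhang (2026) by a factor $\sqrt k$ but requires no convex program.

## 4 Conclusion

Sampling a cost vector from a nuisance prediction has optimal regret exponent $2d/(3d+1)$ under bandit feedback. Randomizing the scale of a Gaussian policy is enough to attain it. The obstruction to $\sqrt T$ regret is geometric, and it disappears for paths, top-$k$ selection, and semi-bandit feedback. The exact exponent for noise tailored to a known feasible set remains open for $d\ge3$.

## Appendix

**Organization.** Appendix A proves Proposition 2.1 and Theorem 2.2. Appendices B and C prove Theorems 2.3 and 2.4. Appendix D proves Theorem 3.1.

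## A Regret analysis: Cauchy cost sampling

The noise $\xi$ has the multivariate Cauchy density
$$q(z)=\frac{\gamma_d\,\eta}{(\eta^2+\|z\|^2)^{(d+1)/2}},\qquad\gamma_d=\frac{\Gamma((d+1)/2)}{\pi^{(d+1)/2}}.$$
Fix $m$ and $u$. Put $w=w^\star(m+\xi)$, $\bar w=\mathbb Ew$, $v=w^\star(m+u)$, $s=\|u\|$, and $I=\operatorname{Var}(u^\top w)$. Expanding the definitions gives
$$\mathbb E\operatorname{gap}_{m+u}(w)=\mathbb E\operatorname{gap}_m(w)+G,\qquad G:=u^\top(\bar w-v)-\operatorname{gap}_m(v).\tag{2}$$
Since the diameter is at most $1$, we have $G\le s$.

**Lemma A.1 (Cost of the noise).** *For every $h\in\mathbb R^d$,*
$$\int_0^\infty\operatorname{gap}_m\big(w^\star(m+\tau h)\big)\frac{d\tau}{\tau^2}\le\max_{w',w''\in\mathcal W}h^\top(w'-w'').$$
*Consequently $\mathbb E\operatorname{gap}_m(w)\le\eta\sqrt d$.*

*Proof.* The function $\varphi(\tau)=\min_{w'}(m+\tau h)^\top w'$ is concave and Lipschitz, and $\varphi'(\tau)=h^\top w^\star(m+\tau h)$ almost everywhere. Let $\psi(\tau)=(\varphi(\tau)-\varphi(0))/\tau$. The integrand equals
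$$\frac{\varphi(\tau)-\tau\varphi'(\tau)-\varphi(0)}{\tau^2}=-\psi'(\tau).$$
The function $\psi$ is locally Lipschitz on $(0,\infty)$ and lies between $\min_{w'}h^\top w'$ and $\max_{w'}h^\top w'$. This proves the first claim.

The scale $\eta/|g'|$ has density at most $\eta/\tau^2$. Conditioning on $g$ therefore gives $\mathbb E\operatorname{gap}_m(w)\le\eta\,\mathbb E\|g\|\le\eta\sqrt d$. ∎

**Lemma A.2 (Large perturbations).** *With $L=\|m\|+\eta$, we have $I\ge\lambda\eta s^2/(8dL)$.*

*Proof.* If $\|z\|\ge dL$, then $\|z-m\|\le(1+1/d)\|z\|$, so
$$q(z-m)\ge(1+1/d)^{-(d+1)}q(z)\ge q(z)/4 .$$
Under $q$, the direction of $z$ is uniform and independent of its norm. For almost every direction the minimizer is unique and does not depend on the norm. Also,
$$\mathbb P(\|\xi\|\ge dL)\ge\mathbb P(|\xi_1|\ge dL)=\frac2\pi\arctan\frac{\eta}{dL}\ge\frac{\eta}{2dL}.$$
Since $m+\xi$ has density $q(\cdot-m)$, it follows that
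$$I\ge\frac{\eta}{8dL}\,\mathbb E\big(u^\top(w^\star(g)-\bar w)\big)^2\ge\frac{\lambda\eta s^2}{8dL}.\qquad∎$$

**Lemma A.3 (Perturbations in a wedge).** *If $G\ge\eta$ and $s\le\|m\|/6$, then $I\ge9^{-(d+1)}\eta\,G^d/s^{d-1}$.*

*Proof. A cone of informative costs.* Suppose that
$$\hat c=Am+Bu+h,\qquad0\le A\le B,\quad B>0,\quad\|h\|\le BG/2,\tag{3}$$
and let $w'=w^\star(\hat c)$. From $\hat c^\top(w'-v)\le0$ we get
$$B\,u^\top(w'-v)\le A\,m^\top(v-w')+\|h\|\le B\operatorname{gap}_m(v)+BG/2 .$$
By the definition of $G$, this gives $u^\top(\bar w-w')\ge G/2$.

*A large subset of the cone.* Choose orthonormal coordinates with $e_1=m/\|m\|$ and $u=am+re_2$, where $r\ge0$. Then $|a|\le1/6$. Put $\ell=\max(r,G)$, so that $\eta\le\ell\le s$. Define
$$K=\big\{(z_1,z_2,z'):\ |z_1|\le\ell,\ \ 2r\le z_2\le2r+\ell/2,\ \ \|z'\|\le G/2\big\},$$
where $z'\in\mathbb R^{d-2}$.

Let $z\in K$. If $r\ge G$, take $B=z_2/r$ and $h=(0,0,z')$. Otherwise take $B=2$ and $h=(0,z_2-2r,z')$. In both cases $2\le B\le5/2$ and $\|h\|\le G$, and
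$$m+z=Am+Bu+h,\qquad A=1+z_1/\|m\|-aB\in[0,2].$$
Hence $m+z$ satisfies (3).

*Its probability.* The volume of $K$ is $\ell^2\beta_{d-2}(G/2)^{d-2}$, where $\beta_{d-2}$ is the volume of the unit ball in $\mathbb R^{d-2}$ and $\beta_0=1$. On $K$ we have $\eta^2+\|z\|^2\le9\ell^2$. Moreover,
$$\gamma_d\beta_{d-2}=\frac{\Gamma((d+1)/2)}{\pi^{3/2}\,\Gamma(d/2)}\ge\frac1{2\pi}.$$
Therefore
$$I\ge\frac{G^2}{4}\,\mathbb P(\xi\in K)\ge\frac{\eta\,G^d}{\pi\,6^{d+1}\,\ell^{d-1}} .$$
Finally use $\ell\le s$ and $\pi\le(3/2)^{d+1}$. ∎

*Proof of Proposition 2.1.* By (2) and Lemma A.1, it suffices to show that $G\ge\eta$ implies
$$I\ge\frac{\lambda\eta}{1296\,d}\,G^{2d/(d+1)}.\tag{4}$$
If $s>\|m\|/6$, then $\eta\le G\le s$ gives $L\le7\min(s,1)$. Lemma A.2 yields $I\ge\lambda\eta\max(s,s^2)/(56d)$. Since $\max(s,s^2)\ge s^{2d/(d+1)}\ge G^{2d/(d+1)}$, this implies (4).

Otherwise both lemmas apply, and $L\le2$. Their weighted geometric mean is
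$$I\ge\left(\frac{\lambda\eta s^2}{16d}\right)^{\frac{d-1}{d+1}}\left(\frac{\eta\,G^d}{9^{d+1}s^{d-1}}\right)^{\frac2{d+1}}.$$
The powers of $s$ cancel. Since $\lambda\le1$ and $16\cdot81=1296$, we obtain (4). ∎

*Proof of Theorem 2.2.* Condition on $x_t$ and the past, and apply Proposition 2.1 with $u=f^\star(x_t)-m_t$. Bound the variance by the second moment. Since $(d+1)/(2d)\le1$, Jensen's inequality and Assumption 2 give
$$\frac1T\,\mathbb E\operatorname{Regret}_T\le(\sqrt d+1)\eta+(\varepsilon/\eta)^{(d+1)/(2d)}.$$
For the stated $\eta$, the last term equals $\eta$. ∎

## B Lower bounds: the matching rate

**Normalization.** In Appendices B and C, diameters and cost norms are at most $C_d$, and the convex hull of each feasible set contains a ball of radius $c_d$. Rescaling gives the required bounds on the diameter and the norms. It changes regret by a constant factor and only decreases the nuisance error.

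To check the covariance condition, fix a unit vector $u$. When the direction of $g$ is within a small constant of $u$ or of $-u$, the solver nearly minimizes or nearly maximizes $u^\top w$, respectively. These two events each have probability at least $c_d$, and the values of $u^\top w^\star(g)$ on them differ by at least $c_d$. Hence $\operatorname{Var}(u^\top w^\star(g))\ge\lambda_d$.

**The switching learner.** Suppose observations are noiseless. Given an initial model $m$, the switching learner predicts with $m$ until its cumulative squared residual exceeds $\mathcal E/2$, and predicts with $f^\star$ afterwards. This is least squares over $\{m,f^\star\}$ with penalty $\mathcal E/2$ on $f^\star$. Each squared residual below is at most $1/2$, so its total error is at most $\mathcal E$ for every sequence of decisions.

**Two instances.** Let $n=d-1$, and write decisions as $(a,z)\in\mathbb R\times\mathbb R^n$. Let $e_1,\dots,e_n$ be a uniformly random orthonormal basis of $\mathbb R^n$. Set
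$$\rho=(\mathcal E/T)^{1/(3d+1)}\le\tfrac12,\quad\Delta=\rho^{d+1},\quad s=2\rho^d,\quad r=\frac{\rho^d}{2\sqrt n},\quad m=(1,0).$$
The bound (1) is $c_dT\Delta$, and $\mathcal E/s^2=T\Delta/4$. Both instances contain the origin and the *top* points $(1,\pm e_i)$, $i\le n$. The solver returns the origin on input $0$.

- The **hidden instance** also contains the *base* points $(0,\pm e_i)$ for $i\ge2$ and the *tip* $(\Delta,\rho e_1)$. Its mean cost is $f^\star=(1,-se_1)$.
- The **penalty instance** also contains the points $(r,\pm e_i)$ for $i\le n$. Its mean cost is $m$, which the nuisance learner predicts exactly.

In the hidden instance the tip is optimal, with cost $-\Delta$. Every other decision has regret at least $\Delta$, and top points have regret at least $1/2$.

Put $b=e_1^\top z$ in the hidden instance and $b=0$ in the penalty instance. The squared residual of the prediction $m$ is $s^2b^2$. We have $b^2=\rho^2$ at the tip, $b^2\le1$ at top points, and $b=0$ elsewhere.

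**Lemma B.1 (Finding the tip is expensive).** *Let $S=\{(h_0,h):h_0>0,\ \|h\|\ge\rho^dh_0\}$, and fix $\hat c=(h_0,h)$.*

*(i) If $\hat c\notin S$, the solver does not return the tip.*

*(ii) If $\hat c\in S$, it returns the tip with probability at most $C_d\rho^{d-2}$ over the basis. In the penalty instance it incurs regret at least $r$.*

*Proof.* Write $h_i=e_i^\top h$. If $h_0\le0$ and $\hat c\ne0$, some top point is strictly better than the tip. If $h_0>0$, the tip can be optimal only if $\Delta h_0+\rho h_1\le0$, by comparison with the origin. This forces $\hat c\in S$ and proves (i).

Now let $\hat c\in S$. Comparison with the base shows that the tip can be optimal only if $|h_i|\le\rho|h_1|$ for all $i\ge2$. For $d\ge3$, the vector $(h_i/h_1)_{i\ge2}$ is standard Cauchy in $\mathbb R^{d-2}$ and has bounded density. This gives the probability bound, which is trivial for $d=2$.

Finally, $\max_i|h_i|\ge\|h\|/\sqrt n\ge2rh_0$. In the penalty instance, some point $(r,\pm e_i)$ therefore beats the origin. Every decision other than the origin has regret at least $r$. ∎

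**Lemma B.2 (Small regret limits the residuals).** *Fix a plug-in sampler and a nuisance learner for the hidden instance. Suppose the expected regret is at most $R$ on both instances, for every basis. Then on the hidden instance, averaging over the basis,*
$$\mathbb E\sum_{t=1}^Tb_t^2\,\mathbf 1\{m_t=m\}\le C_dR.\tag{5}$$

*Proof.* Draw $\hat c_t^{\,0}\sim p_t(\cdot\mid m)$ in advance, independently of the basis, and use it whenever $m_t=m$. The penalty instance gives $r\sum_t\mathbb P(\hat c_t^{\,0}\in S)\le R$. By Lemma B.1, the tip contributes at most $\rho^2\cdot C_d\rho^{d-2}R/r$ to (5), and $\rho^d/r=2\sqrt n$. Top points contribute at most $2R$, because each has regret at least $1/2$. ∎

*Proof of Theorem 2.3(i).* Use the switching learner, and let $R$ be the supremum of the expected regret over both instances and all bases. If $R>\mathcal E/(4C_ds^2)=T\Delta/(16C_d)$, we are done.

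Otherwise, (5) and Markov's inequality show that with probability at least $1/2$ the learner never switches and $\sum_tb_t^2\le\mathcal E/(2s^2)$. On that event the number of tip decisions is at most
$$\frac{\mathcal E}{2s^2\rho^2}=\frac{T\rho^{d-1}}8\le\frac T2 .$$
Hence $R\ge T\Delta/4$. ∎

*Proof of Theorem 2.3(ii).* Use the parameters for $\mathcal E=1$, and add independent noise $N_t\sim\mathcal N(0,1)$ to the observed costs. The penalty instance has the one-point model class $\{m\}$. The hidden instance has the class $\{(1,-\phi e_1):0\le\phi\le s\}$. Define $R$ as before.

Let $V_t=\sum_{j\le t}b_j^2$ and $Z_t=\sum_{j\le t}b_jN_j$. When $V_t>0$, least squares returns $\phi=s-Z_t/V_t$, clipped to $[0,s]$. So $m_{t+1}=m$ whenever $Z_t\ge sV_t>0$.

Each $b_t$ is chosen before $N_t$. We may therefore generate the noise from a Brownian motion $\beta$ so that $Z_t=\beta(V_t)$, by setting $N_t=(\beta(V_t)-\beta(V_{t-1}))/b_t$ when $b_t\ne0$. By Brownian scaling, the event
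$$\Omega=\{\beta(\tau)\ge s\tau\ \text{ for all }\tau\in[s^{-2},2s^{-2}]\}$$
has an absolute probability $p_0>0$.

Suppose $\Omega$ holds and $V_T>2s^{-2}$. Every round with $V_{t-1}\in[s^{-2},2s^{-2}]$ has $m_t=m$. Since $b_t^2\le1$, these rounds contribute at least $s^{-2}-1\ge s^{-2}/2$ to the sum in (5). Markov's inequality gives
$$\mathbb P(\Omega,\ V_T>2s^{-2})\le2C_dRs^2 .$$
Thus either $R>p_0/(4C_ds^2)=p_0T\Delta/(16C_d)$, or $\mathbb P(V_T\le2s^{-2})\ge p_0/2$. On the event $V_T\le2s^{-2}$, the tip is implemented at most $2/(s\rho)^2\le T/2$ times. In the second case, therefore, $R\ge p_0T\Delta/4$. ∎

*Proof of Theorem 2.3(iii).* Let contexts be uniform on $T^2$ labels. Independently assign each label a random basis and, by a fair coin, the hidden or the penalty instance. This defines the feasible sets and $f^\star$. Use the switching learner with the constant initial model $m$.

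With probability at least $1/2$ no label repeats. Condition on this event, and let $R'$ be the conditional expected regret, averaged over the assignment. Before the switch, the current instance is independent of $\hat c_t$ and the past.

For each fixed $\hat c$, let $\bar r(\hat c)$ be its expected regret on a random instance. Lemma B.1 gives
$$\bar r(\hat c)\ge\tfrac12\min(\Delta,r)\ge c_d\Delta,\qquad\mathbb E\,b^2\le C_d\,\bar r(\hat c).$$
For the second inequality, charge the tip to the penalty instance and top points to their own regret, as in Lemma B.2.

The expected total squared residual up to the switch is therefore at most $C_ds^2R'$. Either $R'>\mathcal E/(4C_ds^2)$, or there is no switch with probability at least $1/2$. In the latter case the first inequality gives $R'\ge c_dT\Delta/2$. In both cases some assignment satisfies (1). ∎

## C Lower bounds: tailored and learned samplers

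*Proof of Theorem 2.4(i).* Suppose the noise $\xi=(\xi_1,\xi_2)$ has worst-case regret at most $T\delta$, where $\delta=c(T\log T)^{-3/7}$ and $c$ is a small constant.

*Tails of the noise.* We first use instances whose cost is predicted exactly. Take the cost $(-1,r)$ with $0<r\le1$. If $\xi_2<-r$, symmetry of the curve forces the solver to return $b\ge0$, which has regret at least $r$. Together with the mirror instance, this gives $\mathbb P(|\xi_2|>r)\le2\delta/r$.

For the cost $(1/2,0)$, the event $\xi_1<-1/2$ forces $|b|=1$, which has regret $1/2$. Hence $\mathbb P(\xi_1<-1/2)\le2\delta$.

*Exploration at the flat point.* Now predict $m=(1,0)$. When $\xi_1\ge-1/2$, comparison with the origin gives $b^2\le2|\xi_2|$. Thus
$$\mathbb E\,b^2\le2\delta+2\,\mathbb E\min(|\xi_2|,1)\le4\delta\log(e/\delta).$$
Let $f^\star=(1,-s)$ with $s^{-2}=16T\delta\log(e/\delta)$, and use the switching learner. By Markov's inequality, with probability at least $1/2$ it never switches and $\sum_ts^2b_t^2\le1/2$.

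The decision $b=\sqrt{s/2}$ has cost $-(s/2)^{3/2}$. On the event just described, Cauchy–Schwarz gives
$$\operatorname{Regret}_T\ge T(s/2)^{3/2}-s\sum_tb_t\ge T(s/2)^{3/2}-\sqrt T.$$
Hence $2\delta\ge(s/2)^{3/2}-T^{-1/2}$. But for large $T$, $s^{3/2}$ is at least an absolute constant times $c^{-3/4}(T\log T)^{-3/7}$. This is a contradiction when $c$ is small. ∎

*Proof of Theorem 2.4(ii). Construction.* Let $k=\lfloor(d-11)/5\rfloor\ge1$ and $n=d-k-2\ge4k+9$. Define $\rho$ by $T\rho^{3k+8}=c_0$, for a constant $c_0$ chosen below, and put $s=\rho^{k+3}$.

Choose $M=\lfloor c_d\rho^{-k}\rfloor$ unit vectors $e^1,\dots,e^M$ in $\mathbb R^{k+1}$ with pairwise distances at least $3\sqrt k\rho$. Let $Z_j$ consist of the tip $\rho e^j$ and of $2k$ base points, namely an orthonormal basis of $(e^j)^\perp$ and its negatives.

If the tip minimizes $h^\top z$ over $Z_j$ and $h\ne0$, then $h/\|h\|$ is within $\sqrt k\rho$ of $-e^j$. Let the solver break ties against tips. Then each $h\in\mathbb R^{k+1}$ can select the tip of $Z_j$ for at most one $j$.

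Contexts are uniform on $\mathcal X=\rho\mathbb Z^n\cap[0,1]^n$. Given a labeling $j:\mathcal X\to\{1,\dots,M\}$, let $\mathcal W$ consist of the points
$$(\|x\|^2,x,z),\qquad x\in\mathcal X,\ z\in Z_{j(x)},$$
and the vertices of the unit cross-polytope centered at $(3,0,0)$. Use the switching learner with
$$m(x)=(1,-2x,0),\qquad f^\star(x)=(1,-2x,-se^{j(x)}).$$

Under $m(x)$, points attached to $x'$ have gap $\|x-x'\|^2$, and cross-polytope vertices have gap at least $1$. At context $x$ there are therefore three kinds of decisions.

| Decision | Regret | Squared residual of $m(x)$ |
|---|---|---|
| The tip attached to $x$ | $0$ | $s^2\rho^2$ |
| A base point attached to $x$ | $s\rho$ | $0$ |
| Any other point | at least $\rho^2/2$ | at most $s^2$ |

*The tip is rarely found.* Let $N$ count the rounds up to the switch in which the current context's tip is implemented. We claim that $\mathbb EN\le2T/M+1$.

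For additive noise, choose a labeling that uses each label at most $2|\mathcal X|/M$ times. Given the past, the last block of $\hat c_t$ is independent of $x_t$ and selects at most one label. The claim follows, for all noise rules at once.

For a one-solve learner, fix its random seed and draw the labels independently and uniformly. Each round before the switch has at most $C_d|\mathcal X|^2M^2$ possible records $(x_t,w_t,y_t)$, counted over all labelings. So there are at most $\exp(C_dT\log T)$ possible histories.

Each history determines a map $x\mapsto\hat c$, and hence at most one guessed label per context. By Chernoff's bound, a fixed map guesses correctly on more than $2|\mathcal X|/M$ contexts with probability at most $\exp(-|\mathcal X|/(3M))$. Now $|\mathcal X|/M\ge\rho^{-(3k+9)}=T/(c_0\rho)$, which dominates $T\log T$. With probability at least $1-1/T$, no history has this many correct guesses. Since $x_t$ is uniform and independent of the history and the labeling, the claim follows on average over labelings and seeds.

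*Conclusion.* Write the claim as $\mathbb EN\le C_1T\rho^k$, where $C_1$ depends only on $d$, and set $c_0=1/(8C_1)$. Let $R$ be the expected regret, averaged over labelings in the second case. By the table, the expected total squared residual up to the switch is at most
$$s^2\cdot\frac{2R}{\rho^2}+s^2\rho^2\,\mathbb EN\le2R\rho^{2k+4}+\frac18 .$$
Either $R>\rho^{-(2k+4)}/16$, or with probability at least $1/2$ the total squared residual never exceeds $1/2$. On that event, $N\le1/(2s^2\rho^2)\le T/2$ for large $T$. In the second case, therefore,
$$R\ge Ts\rho/4=c_0\rho^{-(2k+4)}/4.$$
In both cases $R\ge c_dT^{(2k+4)/(3k+8)}$. Finally, $k\ge(d-15)/5$ gives
$$\frac{2k+4}{3k+8}=\frac23-\frac4{9k+24}\ge\frac23-\frac3d .\qquad∎$$

## D Regret analysis: benchmark problems

*Proof of Theorem 3.1.* Fix a round and use the notation of (2). Put $\gamma=\operatorname{gap}_m(v)$. Let $J$ be the conditional expected nuisance error. Thus $J=\mathbb E(u^\top w)^2$ under bandit feedback, and $J=\sum_i\mathbb P(w_i=1)u_i^2$ under semi-bandit feedback. The density of $|\zeta|$ is at most $\eta/\tau^2$, so the first part of Lemma A.1 gives $\mathbb E\operatorname{gap}_m(w)\le\eta$.

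Let $w^{i,\beta}$ be the best decision under $m$ among those with $w_i=\beta$, with ties broken lexicographically. Call it *accessible* if $\operatorname{gap}_m(w^{i,\beta})\le\gamma$. An accessible decision is returned whenever coordinate $i$ is perturbed by more than $\gamma$ in the direction favoring $\beta$. Its probability is therefore at least
$$\frac1{\pi d}\arctan\frac\eta\gamma\ \ge\ p:=\frac{\eta}{\pi d(\eta+\gamma)} .$$
We show in each case that
$$|u^\top v|\le\kappa\sqrt{J/p}.\tag{6}$$

*Semi-bandit feedback.* If $v_i=1$, then $w^{i,1}$ is accessible, so $\mathbb P(w_i=1)\ge p$. Cauchy–Schwarz gives (6) with $\kappa=\sqrt k$.

Under bandit feedback, every accessible $w'$ satisfies $|u^\top w'|\le\sqrt{J/p}$. It suffices to write $v$ as a signed sum of at most $\kappa$ accessible decisions.

*Shortest path.* We split paths into prefixes and suffixes, an idea that goes back to Awerbuch and Kleinberg (2004). Lexicographic tie-breaking amounts to an infinitesimal change of edge costs. So each vertex $a$ on a source–sink path has a unique best prefix $P(a)$ from the source and a unique best suffix $Q(a)$ to the sink.

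Let $v$ visit $a_0,\dots,a_\ell$ along edges $i_1,\dots,i_\ell$. Then $w^{i_j,1}=P(a_{j-1})+e_{i_j}+Q(a_j)$, and hence
$$v=\sum_{j=1}^{\ell}w^{i_j,1}-\sum_{j=1}^{\ell-1}\big(P(a_j)+Q(a_j)\big).$$
The path $P(a_j)+Q(a_j)$ is the best path through $a_j$, so its gap is at most $\gamma$. It equals $w^{i,1}$ for either of its edges $i$ at $a_j$. All $2\ell-1\le2k$ terms are therefore accessible.

*Top-$k$ selection.* Order the items so that $w^\star(m)=w^{1,1}$ selects $1,\dots,k$. For $j\le k<i$,
$$e_i-e_j=w^{i,1}+w^{j,0}-w^{k+1,1}-w^{1,1}.$$
The decision $v$ is obtained from $w^{1,1}$ by at most $k$ such swaps, with $v_i=1$ and $v_j=0$. All terms are accessible, since $\operatorname{gap}_m(w^{k+1,1})\le\operatorname{gap}_m(w^{i,1})\le\gamma$. If there is at least one swap, one copy of $w^{1,1}$ cancels. So at most $4k$ terms remain.

In all three cases we also have $|u^\top\bar w|\le\kappa\sqrt J$. By (2), (6), and the inequality $2\sqrt{AB}\le A+B$, the conditional regret is at most
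$$\eta+2\kappa\sqrt{\frac{\pi d(\eta+\gamma)J}{\eta}}-\gamma\le2\eta+\frac{\pi\kappa^2dJ}{\eta}.$$
Summing over rounds gives
$$\mathbb E\operatorname{Regret}_T\le2\eta T+\frac{\pi\kappa^2d\mathcal E}{\eta}=(2+\pi)\kappa\sqrt{dT\mathcal E}.\qquad∎$$
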